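# Greedy transitions to Wardrop equilibria exist, but can be exponentially long in the number of congestible links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avramopoulos (2016a) conjectured that every flow of a multi-commodity nonatomic congestion game can be led to the Wardrop flow by a transition from which every packet greedily benefits. We prove the conjecture for continuous nondecreasing costs, with ties allowed. Each packet switches once, and from then on its new routing strategy is never worse than its old one. We then ask how many rounds such a transition needs when $m$ links have nonconstant cost and the number of commodities is unrestricted. For affine costs the worst case is exactly $m+1$. For general costs it lies between $2^{\lceil m/2\rceil}$ and $2^m+1$. The lower bound uses convex costs, prescribed path sets and randomized incumbent strategies, and it holds even if packets may switch back. If each commodity has just two paths and starts on one of them, regret-free transitions can still need $2^{\Omega(\sqrt{m/\log m})}$ rounds.

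## 1 Introduction

This paper is motivated by a problem of deployment. A network architect knows the Wardrop equilibrium of a network and would like traffic to follow it. She can invite users to adopt their equilibrium routes in any order and at any pace. However, a user accepts only if the new route is no slower than the old one, and returns to the old one if that becomes faster. Can the architect succeed, and in how many stages?

### 1.1 Evolutionary dominance and incremental deployability

Under mild assumptions, Wardrop equilibria are evolutionarily stable (Fischer and Vöcking, 2004; Hofbauer and Sandholm, 2009). In his study of multiplicative weights, Avramopoulos (2016a, Section 6.4) deduces that the Wardrop flow $x^*$ is *incrementally deployable* against every incumbent flow $x$. That is, in every mixture $(1-\epsilon)x+\epsilon x^*$, packets routed by $x^*$ have an average delay no larger than packets routed by $x$.

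As he observes, this average runs over all commodities. A particular commodity may lose by switching, and its packets will then refuse.

### 1.2 Our questions

Avramopoulos (2016a, Section 6.4.3) conjectures that some other transition benefits every packet. Our first question is whether this is so. Our second is how much more complicated than the straight line the transition must be. The straight line has a single round, since all commodities start to switch together. In general the architect must admit them in several rounds, and we ask how many.

### 1.3 Our results

We call a transition *regret-free* if nobody switches back and, from the moment a commodity is admitted, its new strategy is at least as good as its old one. This is the inequality that defines incremental deployability, imposed on each commodity separately. A *greedy schedule* asks much less: packets may switch back, and a switch to the new strategy need only be acceptable at the beginning of its round.

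We show that regret-free transitions exist whenever costs are continuous and nondecreasing. The table gives the worst-case number of rounds in terms of the number $m$ of links with nonconstant cost.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Affine costs | $m+1$ (Theorem 2) | $m+1$ (Theorem 1) |
| General costs | $2^{\lceil m/2\rceil}$ (Theorem 4) | $2^m+1$ (Theorem 3) |
| General costs, one old and one new path per commodity | $2^{\Omega(\sqrt{m/\log m})}$ (Theorem 5) | $2^m+1$ (Theorem 3) |

The first two lower bounds also apply to greedy schedules. The second needs only links that are free up to a capacity and then have a delay growing like a power of the excess, with exponents arbitrarily close to one. It implies a lower bound for multiplicative weights run on the old and new strategies, under every step size rule. The third uses nonconvex costs. In all three the equilibrium is unique, so the architect has no easier target.

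The number of rounds never needs to exceed the number of commodities (Theorem 3). The last two constructions therefore necessarily have many commodities. They also use prescribed path sets, as the model of Avramopoulos permits.

Finally, the conjecture does not follow from evolutionary dominance alone. We give a game with three populations and a globally evolutionarily stable state that has no regret-free transition.

### 1.4 Other related work

We know of no earlier resolution of the conjecture, or of earlier bounds on these transitions. Avramopoulos (2016b) develops a different notion of deployability for finite coordination games.

In atomic congestion games, every improvement sequence from a given state can be exponentially long (Fabrikant et al., 2004; Ackermann et al., 2008). Those results concern indivisible players who move one at a time. Here traffic is divisible, moves are simultaneous, and the potential is convex. Fischer et al. (2010) give distributed protocols that reach approximate Wardrop equilibria quickly, with agents free to switch repeatedly. Migration of flows in rounds has also been studied under capacity constraints rather than incentives (Hong et al., 2013; Brandt et al., 2016).

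Several of our tools are classical. Paths with growing supports appear in linear complementarity (Pang and Chandrasekaran, 1985), and monotone paths that preserve a system of inequalities appear in small-gain theory (Dashkovskiy et al., 2010). The linear independence argument in Theorem 1 comes from root systems (Humphreys, 1972, Section 10.1). Doubling an instance at a smaller scale is in the tradition of Klee and Minty (1972). Removing coefficients by repeated halving is a standard device, used for example by Itai (1978).

### 1.5 Overview of the rest of the paper

Section 2 defines the model. Section 3 treats affine costs, and Section 4 proves the conjecture in general. Sections 5 and 6 contain the two superpolynomial lower bounds. Section 7 concludes.

## 2 Preliminaries

### 2.1 Selfish routing games

A nonatomic congestion game has a finite set $E$ of links and $n$ commodities. Commodity $i$ has demand $\omega_i>0$ and a set $S_i\subseteq 2^E$ of paths. Link $e$ has a continuous, nonnegative, nondecreasing cost function $c_e$ of its load, and the cost of a path is the sum over its links. A flow is a *Wardrop equilibrium* if every commodity uses only its cheapest paths. We call a link *congestible* if its cost is not constant, and we write $m$ for the number of such links.

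An *instance* consists of a game, an incumbent flow $x$, and a Wardrop equilibrium $x^*$. The *old* and *new strategies* of commodity $i$ are the distributions $x_i/\omega_i$ and $x_i^*/\omega_i$. A *state* $y\in[0,1]^n$ records the fraction of each commodity that still uses its old strategy. The *gain* $g_i(y)$ is $\omega_i$ times the expected cost of the old strategy minus that of the new one.

Let $v_i\in\mathbb R^m$ be the load that $x_i$ puts on the congestible links minus the load that $x_i^*$ puts on them. Let $V$ be the matrix with columns $v_i$. Define the *price* of link $e$ by $p_e(u)=c_e(x_e^*+u)-c_e(x_e^*)$, where $x_e^*$ is its equilibrium load. Applying $p$ coordinatewise, we have

$$g_i(y)=q_i+v_i\cdot p(Vy),\tag{1}$$

where $q_i=g_i(0)\ge0$ because $x^*$ is an equilibrium.

A *system* is any triple $(V,p,q)$ in which $q\ge0$ and each $p_e:\mathbb R\to\mathbb R$ is continuous and nondecreasing with $p_e(0)=0$. Its gains are given by (1), and we call the entries of $Vy$ its *loads*. Every instance gives a system once its prices are extended to $\mathbb R$. We write $u_+=\max\{u,0\}$, and $\mathbf 1$ for the all-ones vector.

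### 2.2 Transitions

**Definition 1.** A *regret-free transition with $R$ rounds* is a continuous, coordinatewise nonincreasing path $y:[0,R]\to[0,1]^n$ from $\mathbf 1$ to $0$, together with start times $\tau_i\in\{0,\dots,R-1\}$, such that

$$y_i(t)=1\ \text{ for } t\le\tau_i,\qquad g_i(y(t))\ge0\ \text{ for } t\ge\tau_i .$$

Ties cannot be forbidden in general, since $x$ may itself be another equilibrium.

**Definition 2.** A *greedy schedule with $R$ rounds* is a sequence of states $\mathbf 1=y^0,y^1,\dots,y^R=0$ such that $y_i^{r+1}<y_i^r$ implies $g_i(y^r)\ge0$.

A regret-free transition, observed at integer times, is a greedy schedule.

### 2.3 Some lemmas

The first lemma lets us build systems instead of games.

**Lemma 1.** *Every system with $m$ links and nonzero columns $v_i$ has the same gains as some instance with at most $m$ congestible links, whose costs are $c_e(u)=p_e(u-x_e^*)-p_e(-x_e^*)$. In this instance:*

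1. *Every new strategy is a single path.*
2. *If all $q_i>0$, then $x^*$ is the only Wardrop equilibrium.*
3. *If the nonzero entries of $v_i$ have equal absolute values, then commodity $i$ has exactly two paths, its old one and its new one.*

*Proof.* Let $\omega_i=\|v_i\|_\infty$. The new path of commodity $i$ contains the links with $v_{ie}<0$. Its old strategy draws $\theta$ uniformly from $(0,\omega_i)$ and uses the links

$$\{e: v_{ie}>\theta\}\cup\{e:-\theta<v_{ie}<0\}.$$

The difference of the loads is then $v_i$. Let $S_i$ consist of the new path and the old paths of positive probability. Under the hypothesis of item 3 there is only one old path.

Add to each path a private link of constant nonnegative cost. Choose these constants so that, at $x^*$, each old path of commodity $i$ costs exactly $q_i/\omega_i$ more than its new path. Then $x^*$ is an equilibrium and the gains are given by (1).

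Suppose all $q_i>0$, and let $c(\cdot)$ denote the vector of path costs. Since link costs are nondecreasing, every flow $x'\ne x^*$ satisfies

$$(x'-x^*)\cdot c(x')\ge(x'-x^*)\cdot c(x^*)>0.$$

Hence $x'$ is not an equilibrium. ∎

**Definition 3.** A system is a *chain* if $g_j(y)<0$ for every $j\ge2$ and every state $y$ with $y_{j-1}\ge1/2$.

**Lemma 2.** *Consider a chain and a sequence of states $y^0,y^1,\dots$ with $y^0\ge\frac12\mathbf 1$, in which $y_i^{r+1}<y_i^r$ implies $g_i(y^r)\ge0$. Then $y_j^r\ge1/2$ whenever $j>r$. In particular, every greedy schedule has at least $n$ rounds.*

*Proof.* The claim holds for $r=0$. If it holds for $r$, then every $j>r+1$ has $g_j(y^r)<0$, and so $y_j^{r+1}\ge y_j^r\ge1/2$. ∎

Our upper bounds construct the transition backward from the equilibrium. A continuous path is *ascending* if it is coordinatewise nondecreasing.

**Lemma 3.** *Let $0=z^0\le z^1\le\dots\le z^R=\mathbf 1$, and let $A_r=\{i:z_i^{r-1}<1\}$. Suppose that each $z^{r-1}$ is joined to $z^r$ by an ascending path on which $g_i\ge0$ for all $i\in A_r$. Then there is a regret-free transition with $R$ rounds.*

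*Proof.* Traverse the paths in reverse, each in unit time. The sets $A_r$ are nested, and $A_1$ contains every commodity. If $r$ is the last index with $i\in A_r$, then $z_i^r=1$, and we may take $\tau_i=R-r$. ∎

## 3 Affine costs

### 3.1 An upper bound independent of the number of commodities

**Theorem 1.** *Every instance with affine costs has a regret-free transition with at most $m+1$ rounds. Each round is a line segment found by solving one linear program.*

*Proof.* Here $p(\lambda)=D\lambda$ for a positive diagonal matrix $D$. Write $\langle a,b\rangle=a\cdot Db$. Start from $z^0=0$, and define $A_r$ as in Lemma 3. As long as $z^{r-1}\ne\mathbf 1$, let $z^r$ solve

$$\text{maximize }\sum_j z_j\quad\text{subject to}\quad z^{r-1}\le z\le\mathbf 1,\qquad g_i(z)\ge0\ \ (i\in A_r).$$

The point $z^{r-1}$ is feasible, because $g(0)\ge0$ and the sets $A_r$ are nested. The segment from $z^{r-1}$ to $z^r$ is therefore feasible too. By Lemma 3, it suffices to show that at most $m$ indices $r\ge1$ have $z^r\ne\mathbf 1$.

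Fix such an index. By linear programming duality there are multipliers $\mu_i\ge0$, $i\in A_r$, such that $\mu_ig_i(z^r)=0$ and $z^r$ maximizes $\sum_jz_j+\sum_i\mu_ig_i(z)$ over the box $z^{r-1}\le z\le\mathbf 1$. Put $w_r=\sum_i\mu_iv_i$. Every coordinate in $A_{r+1}$ can still be increased within the box, so

$$\langle w_r,v_j\rangle\le-1\qquad(j\in A_{r+1}).\tag{2}$$

For $s>r$, the vector $w_s$ is a nonnegative combination of the $v_j$ with $j\in A_{r+1}$. Hence $\langle w_r,w_s\rangle\le0$. Complementary slackness gives $\langle w_r,Vz^r\rangle=-\sum_i\mu_iq_i\le0$. Together with (2), this gives

$$\langle w_r,V\mathbf 1\rangle=\langle w_r,Vz^r\rangle+\sum_{j\in A_{r+1}}(1-z_j^r)\langle w_r,v_j\rangle<0.\tag{3}$$

We claim that the $w_r$ are linearly independent. A linear relation can be written as $\sum_{r\in I}a_rw_r=\sum_{s\in J}a_sw_s$, with $I$ and $J$ disjoint and all coefficients positive. The common value $w$ satisfies $\langle w,w\rangle\le0$, so $w=0$. By (3), both $I$ and $J$ are then empty. Since the $w_r$ lie in $\mathbb R^m$, there are at most $m$ of them. ∎

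### 3.2 A matching lower bound

**Theorem 2.** *For every $m\ge1$ there is a network with affine costs, $m$ congestible links, one destination and a unique Wardrop equilibrium, together with an incumbent flow from which every greedy schedule has at least $m+1$ rounds.*

*Proof.* Links $0,1,\dots,m+1$ enter the destination from distinct vertices. For $1\le j\le m+1$, commodity $j$ has demand $\omega_j=8^{m+1-j}$, and its source has free arcs to the tails of links $j-1$ and $j$. Let

$$c_0=\omega_1,\qquad c_e(u)=u-\omega_{e+1}+\omega_1+e\quad(1\le e\le m),\qquad c_{m+1}=\omega_1+m+1 .$$

Commodity $j$ uses link $j$ in $x$ and link $j-1$ in $x^*$. At $x^*$, link $e$ costs $\omega_1+e$. Thus every commodity strictly prefers its new path, and $x^*$ is the unique equilibrium by the argument in Lemma 1.

If $j\ge2$ and $y_{j-1}\ge1/2$, then

$$g_j(y)/\omega_j\le1+2\omega_j-\omega_{j-1}y_{j-1}\le1-2\omega_j<0 .$$

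The system is a chain, and Lemma 2 applies. ∎

## 4 General costs

### 4.1 Regret-free transitions always exist

With nonlinear costs, the inner product in the proof of Theorem 1 changes from round to round. We lose linear independence, but we can still compare the signs of the vectors $w_r$.

We use Ville's theorem of the alternative (see Cottle et al., 1992). For every real matrix $H$, either some $d\ge0$ makes all entries of $Hd$ positive, or some nonzero $\mu\ge0$ satisfies $\mu^TH\le0$.

**Theorem 3.** *Every system, and hence every instance, has a regret-free transition with at most $\min\{n,2^m+1\}$ rounds.*

*Proof.* Assume first that all $q_i>0$ and that each $p_e$ is continuously differentiable with positive derivative.

Start from $z^0=0$. Given $z^{r-1}\ne\mathbf 1$, consider the ascending paths in the cube that start at $z^{r-1}$ and keep $g_i\ge0$ for all $i\in A_r$. The constant path is one of them. Each has $\ell_1$-length at most $n$, and so has an $n$-Lipschitz parametrization on $[0,1]$. By the Arzelà–Ascoli theorem, their endpoints form a compact set. Let $z^r$ be an endpoint with the largest coordinate sum.

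Suppose $z^r\ne\mathbf 1$. Let $T=\{i\in A_r:g_i(z^r)=0\}$, and let $D_r$ be the diagonal matrix with entries $p_e'((Vz^r)_e)$. The path to $z^r$ cannot be extended. Therefore $T$ is nonempty, and no $d\ge0$ supported on $A_{r+1}$ satisfies $v_i\cdot D_rVd>0$ for all $i\in T$. Ville's theorem gives a nonzero $\mu\ge0$ supported on $T$ such that $w_r=V\mu$ satisfies

$$w_r\cdot D_rv_j\le0\qquad(j\in A_{r+1}).\tag{4}$$

We have $w_r\ne0$, because $w_r\cdot p(Vz^r)=-\mu\cdot q<0$.

If $A_{r+1}=A_r$, then (4) gives $w_r\cdot D_rw_r\le0$, which is impossible. The sets $A_r$ thus shrink strictly, and $z^R=\mathbf 1$ for some $R\le n$.

For $r<s<R$, inequality (4) gives $w_r\cdot D_rw_s\le0$. Hence two of these vectors can lie in the same closed orthant only if their supports are disjoint. Let $k_r\ge1$ be the size of the support of $w_r$, so that $w_r$ lies in exactly $2^{m-k_r}$ closed orthants. Within one orthant $O$ the numbers $k_r$ sum to at most $m$, and therefore $\sum_{r:\,w_r\in O}2^{k_r}\le2^m$. Summing over all orthants,

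$$R-1=\sum_O\ \sum_{r:\,w_r\in O}2^{k_r-m}\le2^m .$$

Lemma 3 now gives the required transition.

An arbitrary system is a locally uniform limit of systems of the kind just treated. To see this, mollify each $p_e$, subtract its value at zero, add a small increasing linear function, and increase $q$ slightly. The corresponding transitions can be taken $n$-Lipschitz. Along a subsequence they have the same number of rounds and the same start times, and they converge uniformly. All conditions of Definition 1 pass to the limit. ∎

### 4.2 Discussion

Theorem 3 proves the conjecture for packets that compare routing strategies by their expected delays. It also covers packets that compare actual paths. Assign each packet an old path and a new path, in any way consistent with $x$ and $x^*$, and split each commodity according to these pairs. The flow $x^*$ remains an equilibrium and $m$ is unchanged, so the bounds $m+1$ and $2^m+1$ continue to hold.

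Definition 1 makes sense in any population game with two strategies per population, where $g_i$ is the cost difference weighted by the population's mass. In such a game, the state $0$ is globally evolutionarily stable if $y\cdot g(y)>0$ for all $y\ne0$. This condition already yields deployability on average. It does not yield deployability for each population.

**Proposition 1.** *In the three-population game with*

$$g_1=y_1+20y_2^2-2y_3,\qquad g_2=y_2-20y_1y_2+9y_3,\qquad g_3=y_3+2y_1-9y_2,$$

*the state $0$ is globally evolutionarily stable, but there is no regret-free transition.*

*Proof.* Expanding gives $y\cdot g(y)=\|y\|_2^2$. Suppose that a regret-free transition exists. At time $\tau_3$ we have $y_3=1$ and $g_3\ge0$, so $y_2\le1/3$ and $\tau_2<\tau_3$. At time $\tau_2$ we have $y_2=1$ and $g_2\ge0$, so $y_1\le1/2$ and $\tau_1<\tau_2$.

At time $\tau_3$ we therefore still have $y_1\le1/2$, and $g_3\ge0$ gives $y_2\le2/9$. But then $g_1\le\frac12+\frac{80}{81}-2<0$, a contradiction. ∎

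## 5 An exponential lower bound

### 5.1 Doubling a chain

We show that two additional links double the length of a chain. The old links are reused by a second, much smaller copy of the chain. The new links hold the second copy back until so little of the first remains that it cannot disturb the second. One new link does this while the remainder is large, and the other while it is small.

**Lemma 4.** *Consider a chain with $n$ commodities, $q=0$, and prices $p_e(u)=u_+^{a_e-1}$, where $2<a_e<3$. Let $a=\min_ea_e$ and $2<b<a$. Then there is a chain with $2n$ commodities and $q=0$ on the same links and two new links with price $u_+^{b-1}$.*

*Proof.* By compactness, there is $\rho>0$ such that

$$v_j\cdot p(Vy+\Delta)\le-\rho\qquad\text{whenever } j\ge2,\ y_{j-1}\ge\tfrac12,\ \|\Delta\|_\infty\le\rho.\tag{5}$$

Let $L>0$ bound the absolute values of the entries of $V$, and fix $h>0$ with $2h(nh)^{b-1}<\rho$. For small $\delta>0$, put

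$$\Lambda=\operatorname{diag}(\delta^{1/a_e}),\qquad\gamma_1=\frac{\rho}{L}\,\delta^{1/a},\qquad\gamma_2=\delta^{1/4}.$$

We may assume $\gamma_1<\gamma_2<1/2$. For $1\le j\le n$, give commodities $j$ and $n+j$ the vectors

$$(v_j,\ h,\ h)\qquad\text{and}\qquad\Big(\Lambda v_j,\ -\frac{h\gamma_1}{2n},\ -\frac{h\gamma_2}{2n}\Big).$$

Write a state as $(y,y')$, and let $\sigma=\sum_jy_j$. The loads of the old links are $Vy+\Lambda Vy'$. The load of new link $i\in\{1,2\}$ lies between $h(\sigma-\gamma_i/2)$ and $hn$.

*The first copy.* Let $2\le j\le n$ and $y_{j-1}\ge1/2$. For small $\delta$ we have $\|\Lambda Vy'\|_\infty\le\rho$. By (5), the gain of $j$ is at most $-\rho+2h(nh)^{b-1}<0$.

*The second copy, when $\sigma\le\gamma_1$.* Suppose that the predecessor of $n+j$ has coordinate at least $1/2$. Since $y_n\le\sigma<1/2$, this means $j\ge2$ and $y'_{j-1}\ge1/2$. The new links contribute a nonpositive amount to the gain of $n+j$. By homogeneity, the old links contribute

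$$\delta\,v_j\cdot p(Vy'+\Lambda^{-1}Vy).$$

Entry $e$ of $\Lambda^{-1}Vy$ has absolute value at most $\rho\,\delta^{1/a-1/a_e}\le\rho$. The gain is therefore negative by (5).

*The second copy, when $\sigma>\gamma_1$.* We show that all of its gains are negative. There are constants $C,c>0$, independent of $\delta$ and of the state, such that the old links contribute at most

$$C\Big(\delta+\sum_e\delta^{1/a_e}\sigma^{a_e-1}\Big),\tag{6}$$

while new link $i$ contributes at most $-c\gamma_i\sigma^{b-1}$ if $\sigma\ge\gamma_i$. Neither new link ever contributes a positive amount.

If $\gamma_1<\sigma\le\gamma_2$, we use the first new link. Since $1/a-1/a_e\le(a_e-a)/4$, we have

$$\frac{\delta}{\delta^{1/a}\sigma^{b-1}}=O(\delta^{1-b/a}),\qquad
\frac{\delta^{1/a_e}\sigma^{a_e-1}}{\delta^{1/a}\sigma^{b-1}}\le\delta^{-(a_e-a)/4}\,\delta^{(a_e-b)/4}=\delta^{(a-b)/4}.$$

If $\gamma_2<\sigma\le n$, we use the second new link. Since $a_e<3$, we have

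$$\frac{\delta}{\delta^{1/4}\sigma^{b-1}}\le\delta^{1-b/4},\qquad
\frac{\delta^{1/a_e}\sigma^{a_e-1}}{\delta^{1/4}\sigma^{b-1}}\le n\,\delta^{1/12}.$$

All four bounds tend to zero with $\delta$, uniformly in the state. For small $\delta$, the negative contribution thus outweighs (6). ∎

### 5.2 The lower bound

**Theorem 4.** *Let $m\ge1$ and $0<\eta<1$. There is an instance with a unique Wardrop equilibrium and at most $m$ congestible links in which every greedy schedule has at least $2^{\lceil m/2\rceil}$ rounds. Each congestible link has cost $c_e(u)=(u-x_e^*)_+^{d_e}$ with $1<d_e<1+\eta$. The instance has $2^{\lceil m/2\rceil}$ commodities, whose old strategies may be randomized.*

*Proof.* Take one link with price $u_+^{1+\eta/2}$, and let $v_1=1$, $v_2=-1/4$ and $q=0$. This is a chain, because the load is at least $1/4$ when $y_1\ge1/2$.

Let $k=\lceil m/2\rceil$. Applying Lemma 4 a total of $k-1$ times gives a chain with $2^k$ commodities and $2k-1\le m$ links. By compactness, it remains a chain when every $q_i$ is raised to a sufficiently small positive value. Lemmas 1 and 2 complete the proof. ∎

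Hedge with a positive step size moves weight from the old strategy to the new one only when the new one is cheaper. Lemma 2 therefore also gives the following.

**Corollary 1.** *In the instance of Theorem 4, let each commodity run Hedge on its old and new strategies, starting from equal weights. The positive step sizes may depend on the commodity, the iteration and the entire game. After fewer than $2^{\lceil m/2\rceil}$ iterations, the last commodity still routes at least half of its traffic by its old strategy.*

## 6 Two paths per commodity

### 6.1 Summary of the approach

The vectors in Section 5 have entries of very different sizes, which Lemma 1 realizes through randomization. We now show that regret-free transitions can be long without it. We first construct a system in which the ratios between the entries of a vector are, up to sign, powers of two with small exponents. We then simulate these ratios by auxiliary commodities. Both steps use the requirement that commodities admitted earlier remain satisfied.

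In this section commodities are numbered from $0$.

**Definition 4.** A system is *ordered* if, for all $t<j$ and every state $y$ with $y_t=1$,

$$\min\{g_0(y),\dots,g_t(y),g_j(y)\}<0 .$$

### 6.2 An ordered system

Fix $k\ge1$. Let $B$ be the least power of two with $B\ge8(k+1)$, and put $\alpha_l=B^{l-k-1}$ for $1\le l\le k+1$.

The commodities are $s=0,\dots,2^k-1$. We write $s_1,\dots,s_k$ for the binary digits of $s$, the most significant first. There are two links $\xi_l,\zeta_l$ for each position $l$. For a small $\epsilon>0$, let $v_s=\epsilon^s\hat v_s$, where the entries of $\hat v_s$ on $(\xi_l,\zeta_l)$ are

$$(1,\ \alpha_l)\ \text{ if } s_l=0,\qquad(-\alpha_l,\ -1)\ \text{ if } s_l=1 .$$

Let $I_s$ be the set of positions at which $s$ has a one that is followed, at some later position, by a zero. Put $I_{-1}=\emptyset$. Let $K=2(k+1)/\alpha_1^2$ and

$$\phi_s(u)=K\min\{(u-\epsilon^{s+2/3})_+,\ \epsilon^{s-1/2}\}.$$

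We take $q=0$ and the prices

$$p_{\xi_l}(u)=\sum_{s:\,l\in I_s}\phi_s(u),\qquad p_{\zeta_l}(u)=u_+/\alpha_l^2 .$$

**Lemma 5.** *If $\epsilon$ is sufficiently small in terms of $k$, this system is ordered.*

*Proof.* Write $\hat g_s=g_s/\epsilon^s$. Let $y_t=1$ and $g_0(y),\dots,g_t(y)\ge0$, and let $j>t$. We must show that $\hat g_j<0$.

The remaining mass $\sigma=\sum_s\epsilon^sy_s$ satisfies $\epsilon^t\le\sigma<2$. Define integers $r$ and $\kappa$ by

$$\epsilon^r\le\sigma<\epsilon^{r-1},\qquad\epsilon^{\kappa+1/2}\le\sigma<\epsilon^{\kappa-1/2}.$$

Then $0\le\kappa\le r\le t$ and $r\in\{\kappa,\kappa+1\}$. Let $f_l$ be the fraction of $\sigma$ that comes from commodities with $s_l=0$. The loads are

$$\lambda_{\xi_l}=\sigma\big(f_l-\alpha_l(1-f_l)\big)\le\sigma,\qquad
\lambda_{\zeta_l}=\sigma\big(\alpha_lf_l-(1-f_l)\big)\le\alpha_l\sigma .$$

*Step 1: the prices of the links $\xi_l$ are bounded.* Let $P_l$ be the price of $\xi_l$, and let $J=I_{r-1}\cup I_r$. At loads up to $\sigma$, the function $\phi_s$ vanishes if $s\le r-2$, and it is at most $K\epsilon^{1/2}\sigma$ if $s\ge r+1$. Hence $\sum_{l\notin J}P_l\le\sigma$ for small $\epsilon$. Each link $\zeta_l$ contributes at most $\sigma$ to any $\hat g_s$. Therefore, for every $s$,

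$$\text{the links outside }\{\xi_l:l\in J\}\text{ contribute positive terms totalling at most }(k+1)\sigma\text{ to }\hat g_s.\tag{7}$$

Adding one to a binary number changes only its last zero and the digits after it. Thus $r_l=1$ for all $l\in J$. Since $\hat g_r\ge0$, statement (7) gives

$$\sum_{l\in J}\alpha_lP_l\le(k+1)\sigma.\tag{8}$$

*Step 2: little mass has a zero at a position in $I_\kappa$.* Let $l\in I_\kappa\subseteq J$. By (8) and the choice of $K$,

$$\phi_\kappa(\lambda_{\xi_l})\le P_l\le K\alpha_l\sigma/2 .$$

Since $\alpha_l\sigma/2<\epsilon^{\kappa-1/2}$, the minimum defining $\phi_\kappa$ is attained by its first term. Also $\epsilon^{\kappa+2/3}\le\epsilon^{1/6}\sigma$. For small $\epsilon$ we obtain $\lambda_{\xi_l}\le\alpha_l\sigma/2+\epsilon^{\kappa+2/3}\le\alpha_l\sigma$, and hence

$$f_l\le2\alpha_l\qquad(l\in I_\kappa).\tag{9}$$

*Step 3: one link blocks $j$.* Let $l$ be the first position at which $j$ and $\kappa$ differ. Since $j>\kappa$, we have $\kappa_l=0$ and $j_l=1$.

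Consider the commodities $s$ with $s_l=1$. Those with $s>\kappa$ have total mass at most $2\epsilon^{\kappa+1}\le2\epsilon^{1/2}\sigma$. If $s<\kappa$, then $s$ first differs from $\kappa$ at some position $l'<l$, where $s_{l'}=0$ and $l'\in I_\kappa$. By (9), and since $B\ge16$,

$$1-f_l\le2\epsilon^{1/2}+2\sum_{l'<l}\alpha_{l'}\le\alpha_l/4$$

for small $\epsilon$. It follows that $\lambda_{\zeta_l}\ge\sigma(\alpha_l-2(1-f_l))\ge\alpha_l\sigma/2$. So $\zeta_l$ contributes at most $-\sigma/(2\alpha_l)$ to $\hat g_j$.

*Step 4: the other links cannot compensate.* Because $\kappa_l=0$ and $r\in\{\kappa,\kappa+1\}$, the numbers $r$, $\kappa$ and $j$ agree before position $l$. Hence $j_{l'}=1$ for every $l'\in J$ with $l'\le l$, and these links $\xi_{l'}$ contribute nonpositive amounts. By (8), the links $\xi_{l'}$ with $l'\in J$ and $l'>l$ contribute at most $(k+1)\sigma/\alpha_{l+1}$. Using (7) and $\alpha_{l+1}\le1$, we conclude that

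$$\hat g_j\le(k+1)\sigma+\frac{(k+1)\sigma}{\alpha_{l+1}}-\frac{\sigma}{2\alpha_l}\le\frac{\sigma}{\alpha_{l+1}}\Big(2(k+1)-\frac B2\Big)<0 .\qquad∎$$

### 6.3 Removing the fractional entries

**Theorem 5.** *For every $k\ge2$ there is an instance with $O(k^2\log k)$ congestible links, piecewise linear nondecreasing costs and a unique Wardrop equilibrium, in which every regret-free transition has at least $2^k$ rounds. Each commodity has exactly two paths, and uses one in $x$ and the other in $x^*$.*

In terms of the number of congestible links, this is $2^{\Omega(\sqrt{m/\log m})}$ rounds.

*Proof.* Fix the system $(V,p,0)$ of Lemma 5, and call its commodities *original*. On each link $e$, the entries of the vectors $\hat v_s$ lie in $\{\pm1,\pm2^{-\beta}\}$, for an integer $\beta=\beta(e)$ with $1\le\beta\le k\log_2B$. Let $M$ and $M'$ be large parameters. We modify each link $e$ as follows, identifying links with unit vectors.

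1. Rename $e$ as $e_0$ and keep its price. Add links $e_i,e_i'$ for $1\le i\le\beta$, each with price $Mu$.
2. In each $\hat v_s$, replace an entry $\pm2^{-\beta}$ on $e_0$ by the entry $\pm1$ on $e_\beta$, with the same sign.
3. For each $i$, add four *auxiliary* commodities with vectors $\pm3(e_{i-1}-e_i-e_i')$ and $\pm3(e_i-e_i')$.
4. For each auxiliary commodity, add a *gate* link with price $M'u_+$. That commodity has entry $3$ on its gate, and every $\hat v_s$ has entry $-1$ on every gate.

Set all $q_i=1/M$, and denote the new gains by $g'$. There are $O(k^2\log k)$ links, and the nonzero entries of each vector have equal absolute values. By Lemma 1, it remains only to bound the number of rounds.

*The auxiliary commodities start first.* If an auxiliary commodity has coordinate $1$, then the load of its gate is at least $3-2=1$. The prices of the links other than gates are bounded independently of $M'$. Given $M$, we can therefore choose $M'$ so large that all original gains are negative in every such state. In a regret-free transition, every auxiliary commodity then starts before every original one.

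*Afterward they enforce the original prices.* Consider a state in which all auxiliary gains, and at least one original gain, are nonnegative. Let $y$ be its restriction to the original commodities. We claim that

$$g'_s\le g_s(y)+O(1/M)\qquad\text{for every original } s.\tag{10}$$

Here and below, implied constants depend only on $k$ and $\epsilon$.

Write $\pi_f$ and $\lambda_f$ for the price and load of a link $f$. Let $Z_{e,i}$ be the total price of the four gates belonging to $(e,i)$, and let $Z=\sum_{e,i}Z_{e,i}$. The four auxiliary inequalities give

$$|\pi_{e_{i-1}}-\pi_{e_i}-\pi_{e_i'}|+|\pi_{e_i}-\pi_{e_i'}|\le Z_{e,i}+2/M.\tag{11}$$

Thus $|\pi_{e_i}-\pi_{e_{i-1}}/2|\le Z_{e,i}/2+1/M$, and by induction

$$|\pi_{e_i}-2^{-i}\pi_{e_0}|\le\tfrac12\sum_{i'\le i}Z_{e,i'}+O(1/M).\tag{12}$$

The gates contribute $-Z$ to $g'_s/\epsilon^s$. With $\hat v_{se}$ denoting the entries before the modification, (12) yields

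$$g'_s/\epsilon^s\le\sum_e\hat v_{se}\,\pi_{e_0}-Z/2+O(1/M).\tag{13}$$

All loads are $O(1)$, so $\pi_{e_0}=O(1)$. Since some $g'_s$ is nonnegative, (13) gives $Z=O(1)$. By (11) and (12), the links $e_i,e_i'$ with $i\ge1$ have prices $O(1)$, and hence loads $O(1/M)$.

The auxiliary vectors cancel in the following weighted sum, so that

$$\lambda_{e_0}+\sum_{i=1}^{\beta}2^{-i}(\lambda_{e_i}+\lambda_{e_i'})=(Vy)_e .$$

Since $p_e$ is Lipschitz, $\pi_{e_0}=p_e((Vy)_e)+O(1/M)$. Substituting this into (13) and using $Z\ge0$ proves (10).

*The original commodities start one at a time.* By Lemma 5 and compactness, there is $\rho>0$ such that every minimum in Definition 4 is at most $-\rho$. Choose $M$ so that the error in (10) is less than $\rho$, and then choose $M'$ as above.

Take any regret-free transition. We show by induction on $t$ that $\tau_t<\tau_j$ for all original $j>t$. At time $\tau_t$ we have $y_t=1$, and all auxiliary gains are nonnegative. So are $g'_0,\dots,g'_t$, by the induction hypothesis. If $\tau_j\le\tau_t$, then $g'_j\ge0$ as well. By (10), the numbers $g_0(y),\dots,g_t(y),g_j(y)$ would all exceed $-\rho$, which is impossible.

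The $2^k$ original commodities therefore have distinct start times. ∎

## 7 Concluding remarks

In nonatomic congestion games, incremental deployability of the Wardrop flow can be strengthened from a guarantee on average to a guarantee for every packet. The cost is coordination. In the worst case, the single round of the straight line becomes $m+1$ rounds for affine costs and $2^{\Theta(m)}$ rounds for general costs.

We have not determined the base of the exponential, which lies between $\sqrt2$ and $2$, or whether two paths per commodity can force $2^{\Omega(m)}$ rounds. Our superpolynomial bounds use very unequal demands, so they do not rule out short transitions that leave a small fraction of the total traffic behind. It also remains open whether polynomially many rounds in $m$ suffice for polynomial costs of fixed degree.
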